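# Supporting Sets in PriCL: Counterexamples, a Repair, and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central theorem on PriCL, the case law framework of Backes, Bendun, Hoffmann and Marnau, characterizes permissibility and deducibility by supporting sets of judicial assessments. We show that it is false as published: all three parts fail for a propositional database with one case. We then make four repairs to the definitions, none of which can be omitted, and derive all three parts for the repaired framework from a single equivalence. For the unrepaired definitions, over any logic with the classical Boolean connectives, we prove a different exact characterization that needs only linearly many satisfiability tests. In first-order logic, permissibility is not equivalent to the satisfiability of any one formula computable from the input, with or without the repairs.

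## 1 Introduction

What a privacy regulation allows is often settled in court. Automated compliance checking therefore needs an account of what follows from earlier judgments. PriCL [1] gives such an account. It stores judgments as proof trees, whose leaves are axioms, assessments made by a judge, or references to earlier cases. A formula is *permitted* if a new case could decide it without making any new assessment.

This definition ranges over all possible proof trees. The main theorem of [1], its Theorem 2, replaces the trees by subsets of the assessments on record, called *supporting sets*. The permissibility algorithm, the complexity analysis and the satisfiability encoding of [1] all rest on it.

Our aim is a simpler proof of this theorem. A proof at its published strength cannot exist, because the statement is false. We prove what holds in its place.

**Our contribution.** There are three results.

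- We refute all three parts of the published theorem, including both directions of its characterization of permissibility (Theorem 1).
- We prove all three parts, in unchanged wording, after four repairs to the definitions (Theorem 2). The repairs exclude OR steps, let references inherit facts, make the right to cite transitive, and have a hypothetical case state its circumstances. Omitting any one of them makes the theorem false again. The proof rests on one equivalence with a four-sentence justification.
- For the original definitions, OR steps included, we characterize permissibility exactly, provided the logic has the classical Boolean connectives (Theorem 3). This reduces permissibility to linearly many satisfiability tests. The single first-order formula promised in [1, Thm. 7] cannot be computed (Theorem 4).

No result of [1] is used in our proofs.

**Related work.** The only earlier argument for the theorem that we know is the one in [1]. Two ideas come from there: tracing references back to assessments, and turning a supporting set into a proof tree of depth one. Section 3.4 compares the two arguments.

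A supporting set is a consistent set of hypotheses that entails a goal, as in logic-based abduction [5] and argumentation [4]. Assessments resemble the conditional norms of input/output logic. Makinson and van der Torre [7] observed that such norms behave as material implications once reasoning by cases is allowed and inputs count as outputs. Condition (a) of Theorem 3 is the same phenomenon in PriCL. Its necessity is the usual soundness argument that follows a false conclusion down to a false premise. Reductions of input/output logics to satisfiability appear in [3, 8].

## 2 Ingredients

We first describe informally what a correspondence between proof trees and supporting sets requires. Appendix A.1 turns each point into a counterexample.

**Alternative grounds.** Suppose that consent justifies a disclosure, and so does a court order. If we know only that one of the two exists, an OR step still reaches the decision. Yet neither assessment applies on its own, so neither may enter a supporting set. We therefore need *conjunctive* proof trees.

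**Facts behind a reference.** A judge finds that a disclosure was lawful and that the customer was notified, and concludes that it was lawful. A later case, in which nobody was notified, may cite this conclusion. The assessment behind it contradicts the new circumstances. A reference therefore has to *inherit the facts* on which the cited conclusion rests.

**Chains of references.** A supporting set cites assessments directly, whereas a court may have reached them only through an intermediate case. The right to cite therefore has to be *transitive*.

**Circumstances and conflicts.** A supporting set may use the circumstances to derive a formula. In a proof tree these circumstances become axioms, and axioms can conflict with a binding precedent. Trees and sets therefore have to be tested with *the same circumstances on record*.

## 3 Characterizing Permissibility in PriCL

We recall the definitions of [1] and refute the published theorem in Sections 3.1–3.3. Section 3.4 treats the repaired framework and Section 3.5 the original one.

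The underlying logic has $\top$, $\bot$, conjunction and entailment $\models$, with their usual meaning. Disjunction is needed only for OR steps, and negation only for deducibility, unless we say otherwise. A formula is *satisfiable* if it does not entail $\bot$, and $\equiv$ denotes mutual entailment. A fixed formula $K$ expresses the world knowledge.

### 3.1 Cases

**Definition 1 (Case).** A *case* $C$ consists of a decision formula $\mathsf{df}_C$, a description $\Delta_C$, a court, and a finite tree of formulas with root $\mathsf{df}_C$. Inner nodes are labeled AND or OR. Leaves are labeled Axiom, Assess or Ref. A leaf is written $\mathsf{pre}\to\mathsf{fact}$, where $\mathsf{fact}$ is its formula and $\mathsf{pre}$ its *prerequisite*. For Axiom leaves the two coincide.

For a leaf $n$, let $\mathsf{pres}(n)=\mathsf{pre}$ and $\mathsf{facts}(n)=\mathsf{fact}$. For an AND node, $\mathsf{pres}(n)$ and $\mathsf{facts}(n)$ are the conjunctions of the respective values of its children. For an OR node they are the disjunctions. The values at the root are $\mathsf{pres}_C$ and $\mathsf{facts}_C$. The *subcase* at $n$ is the subtree rooted at $n$, with the description and court of $C$.

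The arrow in a leaf is not a connective, and we write $\Rightarrow$ for material implication. We identify nodes with their formulas where convenient.

**Definition 2 (Consistent case).** A case $C$ is *consistent* if

- (C1) $K\wedge\Delta_C\models\mathsf{pres}_C$;
- (C2) $K\wedge\Delta_C\wedge\mathsf{facts}_C$ is satisfiable;
- (C3) each AND node follows from the conjunction of its children, and each OR node from their disjunction.

By (C3) and induction, every node of a consistent case satisfies

$$\mathsf{facts}(n)\models n. \tag{1}$$

### 3.2 Case Law Databases

**Definition 3 (Database).** A *database* $\mathsf{DB}$ is a finite sequence of cases in time order, in which each Ref leaf cites a node of an earlier case. Relations $\textsf{must-agree}\subseteq\textsf{may-ref}$ lead from later cases to earlier ones. Each case $C$ comes with a set $U(C)$ of *unwarranted* Assess and Ref leaves. These sets increase with time, and $U$ is their union.

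A node is *warranted* with respect to a set $N$ if its subcase is consistent after the prerequisites of the leaves in $N$ are replaced by $\bot$.

**Definition 4 (Consistent database).** $\mathsf{DB}$ is *consistent* if each of its cases $C$ satisfies the following.

- (D1) $C$ is consistent.
- (D2) If a leaf $\mathsf{pre}\to\mathsf{fact}$ of $C$ cites a node $m$ of $D$, then $\textsf{may-ref}(C,D)$ holds, $m$ carries the formula $\mathsf{fact}$, $m$ is warranted with respect to $U(C)$, and $K\wedge\mathsf{pre}\models\mathsf{pres}(m)$.
- (D3) If $\textsf{must-agree}(C,E)$ holds and the root of $E$ is warranted with respect to $U(C)$, then $C$ does not conflict with $E$. A *conflict* means that $K\wedge\mathsf{pres}_C\wedge\mathsf{pres}_E$ is satisfiable and $K\wedge\mathsf{facts}_C\wedge\mathsf{facts}_E$ is not.
- (D4) $U(C)$ contains every Ref leaf that cites a node which is not warranted with respect to $U(C)$.

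We have made explicit that databases are finite and that references point strictly backward, as the termination argument in [1] presupposes. In (D2) we take the prerequisites of the cited subcase, as in [1, Alg. 3]. Taking those of the whole cited case would not affect our counterexamples.

### 3.3 Permissibility and Supporting Sets

Fix a consistent database $\mathsf{DB}$, a court $\mathsf{crt}$ and a description $\Delta$, and put $\Gamma=K\wedge\Delta$. As in [1], the court alone determines which cases a new case may reference and must agree with.

**Definition 5 (Permitted, deducible).** A *hypothetical case* is a case with description $\Delta$, court $\mathsf{crt}$ and no Assess leaf. Such a case $C$ is *admissible* if appending it to $\mathsf{DB}$, with $U(C)=U$, gives a consistent database. A formula $f$ is *permitted* if it is the root of an admissible case. It is *deducible* if $f$ is permitted and $\neg f$ is not.

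Call a node of $\mathsf{DB}$ *citable* if it is warranted with respect to $U$ and $\mathsf{crt}$ may reference its case. A citable leaf is not in $U$, since by (C1) and (C2) a consistent case cannot have prerequisite $\bot$. Call a case *binding* if its root is warranted with respect to $U$ and $\mathsf{crt}$ must agree with it. The root of a binding case is citable.

In these terms, a hypothetical case is admissible exactly when

- it is consistent,
- each of its Ref leaves has the form $\mathsf{pre}\to m$, where the cited node $m$ is citable and $K\wedge\mathsf{pre}\models\mathsf{pres}(m)$, and
- it conflicts with no binding case.

Condition (D4) adds nothing, because a node that is warranted with respect to $U$ is also warranted with respect to every subset of $U$.

For a set $A$ of leaves, let $\mathsf{pre}(A)$ and $\mathsf{fact}(A)$ be the conjunctions of their prerequisites and of their facts.

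**Definition 6 (Supporting set).** A set $A$ of Assess leaves of $\mathsf{DB}$ *supports* $f$ if

- (S1) $\Gamma\models\mathsf{pre}(A)$;
- (S2) $\Gamma\wedge\mathsf{fact}(A)\models f$;
- (S3) $\Gamma\wedge\mathsf{fact}(A)$ is satisfiable.

It is *warranted* if $A\cap U=\emptyset$. It is *consistent with* $\mathsf{DB}$ if its *test case* $T(A)$ is admissible. This hypothetical case has an AND root $\top$. For each $a\in A$, the root has a Ref leaf that cites $a$ and has the prerequisite and fact of $a$. We add an Axiom leaf $\top$ so that $T(\emptyset)$ is defined.

Theorem 2 of [1] makes three assertions.

- **(P1)** If a case $C$ of $\mathsf{DB}$ has a warranted node $f$, then some set supports $f$. Here $\Delta$ is $\Delta_C$ or, as in the argument given in [1], $\mathsf{pres}_C$.
- **(P2)** A formula $f$ is permitted if and only if some set supports $f$, is warranted, and is consistent with $\mathsf{DB}$.
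- **(P3)** A formula $f$ is deducible if and only if some set supports $f$ and is consistent with $\mathsf{DB}$, while every set supporting $\neg f$ is unwarranted or not consistent with $\mathsf{DB}$.

**Theorem 1.** *Under Definitions 1–6, there is a consistent propositional database with one case for which (P1), (P2) and (P3) all fail. Neither direction of (P2) holds in general.*

All proofs are in Appendix A.

### 3.4 The Repaired Theorem

**Definition 7 (Repairs).** The *repaired framework* differs from the above in four points.

- (R1) All inner nodes, in the database and in hypothetical cases, are AND nodes.
- (R2) For a Ref leaf $n$ citing $m$, we define $\mathsf{facts}(n)=\mathsf{facts}(m)$.
- (R3) The relation $\textsf{may-ref}$ is transitive, also after a hypothetical case is appended.
- (R4) Every hypothetical case has an AND root with the Axiom leaf $\Gamma$ among its children. In particular, this leaf is added to $T(A)$.

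The leaf in (R4) already occurs in the witnesses built in [1, Sect. 4].

A node lies *below* $n$ if it can be reached from $n$ in zero or more steps, each leading to a child or to a cited node. There is no infinite sequence of such steps, so the recursion in (R2) is well defined. In a consistent database (1) remains true, since a Ref leaf carries the same formula as the node it cites.

**Lemma 1.** *Assume (R1) and (R2). Let $n$ be a node of a consistent database such that $\Gamma\models\mathsf{pres}(n)$ and $\Gamma\wedge\mathsf{facts}(n)$ is satisfiable. Let $A$ be the set of Assess leaves below $n$. Then*

$$\Gamma\wedge\mathsf{facts}(n)\;\equiv\;\Gamma\wedge\mathsf{fact}(A), \tag{2}$$

*and $A$ supports $n$.*

**Theorem 2.** *In the repaired framework, (P1), (P2) and (P3) hold for every consistent database.*

*Proof idea.* By (2), an admissible case and the test case of the assessments below its root have equivalent facts. Their prerequisites are both equivalent to $\Gamma$. The tests for consistency and conflict therefore cannot tell them apart.

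The argument in [1] eliminates references one at a time. It re-establishes (S1) and (S2) after each replacement, proves termination, and treats (S3) separately. For (S3) it appeals to the consistency of the case, after noting that the collected assessments entail the facts of the case. But satisfiability passes only from a stronger formula to a weaker one, so the converse entailment is needed. Repair (R2) supplies it. Equivalence (2) then gives (S2), (S3) and the absence of conflicts together, and the replacement process becomes unnecessary.

**Proposition 1.** *If any one of (R1)–(R4) is omitted and the other three are kept, then (P2) fails for some consistent propositional database.*

### 3.5 The Original Definitions

Without the repairs, permissibility still has a short description. Suppose that the logic has all classical Boolean connectives, and put

$$\Theta_0=\bigwedge_{a\text{ an Assess leaf of }\mathsf{DB}}\big(\mathsf{pres}(a)\Rightarrow a\big),\qquad \Theta=\bigwedge_{m\text{ citable}}\big(\mathsf{pres}(m)\Rightarrow m\big).$$

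**Theorem 3.** *Let the logic have the classical Boolean connectives, and let $\mathsf{DB}$ be consistent under the unrepaired definitions.*

1. *If a case $C$ of $\mathsf{DB}$ has a warranted node $f$, then $K\wedge\Delta_C\wedge\Theta_0\models f$. If $f$ is permitted, then $\Gamma\wedge\Theta_0\models f$.*
2. *A formula $f$ is permitted if and only if*
   - *(a) $\Gamma\wedge\Theta\models f$,*
   - *(b) $\Gamma\wedge f$ is satisfiable, and*
   - *(c) $K\wedge f\wedge\mathsf{facts}_E$ is satisfiable for every binding case $E$ for which $\Gamma\wedge\mathsf{pres}_E$ is satisfiable.*
3. *A formula $f$ is deducible if and only if (a)–(c) hold for $f$ and at least one of them fails for $\neg f$.*

Part 1 preserves the intent of (P1): references yield nothing that does not already follow from the judges' assessments. Part 2 gives a further reason for (R1). If $\Gamma\wedge\Theta$ is unsatisfiable and no case is binding, the original definitions permit every formula compatible with $\Gamma$.

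*Remark.* Algorithm 2 of [1] also checks that each Axiom leaf follows from $K\wedge\Delta_C$. The definition of consistency [1, Def. 4] does not require this below an OR node. Theorem 3 concerns the definition, and its construction uses this freedom. Our counterexamples and Theorem 2 are unaffected by the additional check.

## 4 Reasoning Tasks

**Deciding permissibility.** Theorem 3 involves no search over sets of assessments.

**Corollary 1.** *Under the assumptions of Theorem 3, permissibility and deducibility can be decided in polynomial time with an oracle for satisfiability. The number of oracle calls is linear in the number of nodes of $\mathsf{DB}$. For propositional logic, both problems lie in $\mathrm{P}^{\mathrm{NP}}$.*

For the unrepaired definitions, the $\Sigma_2^p$-completeness stated in [1, Thm. 6] would thus imply $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$. The hardness argument given there concerns the existence of a supporting set, which by Theorem 1 is a different problem.

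**Encoding by one formula.** Theorem 7 of [1] asserts that permissibility is equivalent to the satisfiability of one formula of polynomial size. If the formula need not be computable from the input, then $\top$ or $\bot$ will do. If it must be computable, the first-order assertion is false.

**Theorem 4.** *For first-order logic, with or without the repairs, no algorithm maps each permissibility instance to a sentence that is satisfiable exactly when the queried formula is permitted.*

The formula obtained at the end of the proof in [1] is satisfiable exactly when $\Gamma\wedge f$ is, as one sees by making all its selector predicates empty. It therefore tests only condition (b). We do not treat the description logic part of [1, Thm. 7].

## 5 Conclusion

The supporting set theorem of PriCL is false under its published definitions. After four repairs, each needed in the presence of the others, all three parts follow from one equivalence. Under the published definitions and over a Boolean logic, permissibility is instead described by conditions (a)–(c). We leave open how best to define OR steps so that they express independent legal grounds and remain compatible with supporting sets.

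## A Postponed Proofs

### A.1 Proof of Theorem 1 and Proposition 1

Let $p,q,r$ be atoms, $K=\top$ and $U=\emptyset$. Unless stated otherwise, cases in the database have description $\top$, every earlier case may be referenced, and $\textsf{must-agree}$ is empty. Let $W(f)$ be the hypothetical case whose AND root $f$ has two children: the Axiom leaf $\Gamma$, and a Ref leaf $\Delta\to f$ citing the root of the last case.

**Example 1 (alternative grounds).** The only case $D$ is binding. It has description $p\vee q$ and an OR root $r$ over the Assess leaves $p\to r$ and $q\to r$. Let $\Delta=p\vee q$, which equals both $\Delta_D$ and $\mathsf{pres}_D$.

The case $W(r)$ is admissible. Any consistent hypothetical case with root $\neg r$ conflicts with $D$. Indeed, the prerequisites of both cases follow from the satisfiable formula $\Gamma$, while by (1) their facts entail $\neg r$ and $r$. So $r$ is permitted, deducible, and a warranted node of $D$.

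However, only the empty set satisfies (S1), and it fails (S2). This refutes (P1) and the "only if" directions of (P2) and (P3).

**Example 2 (facts behind a reference).** The only case has an AND root $p$ over one Assess leaf $a=(\top\to p\wedge r)$. Let $\Delta=\neg r$. The facts of $W(p)$ are equivalent to $\neg r\wedge p$, and $W(p)$ is admissible. So $p$ is permitted. But $\emptyset$ fails (S2), and $\{a\}$ fails (S3).

**Example 3 (chains of references).** The case $D_1$ consists of the Assess leaf $a=(\top\to p)$. The later case $D_2$ consists of a Ref leaf $\top\to p$ citing $a$. The courts of $D_1$ and $D_2$ and the court $\mathsf{crt}$ are distinct, and $\mathsf{crt}$ may reference $D_2$ but not $D_1$. Let $\Delta=\top$. Then $W(p)$ is admissible. The only set supporting $p$ is $\{a\}$, and its test case is not admissible because $a$ is not citable.

**Example 4 (circumstances and conflicts).** The only case $D$ is binding. It has an AND root $p\wedge r$ over the Assess leaves $a=(\top\to p)$ and $\top\to r$. Let $\Delta=\neg r$ and $f=p\wedge\neg r$.

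The set $\{a\}$ supports $f$ and is warranted. Its test case has facts equivalent to $p$ and is admissible. But a consistent hypothetical case with root $f$ has satisfiable prerequisites, and its facts entail $\neg r$. It therefore conflicts with $D$, so $f$ is not permitted. This refutes the "if" direction of (P2).

Examples 1 and 4 prove Theorem 1. For Proposition 1, note that only Example 1 has an OR node, that (R2) changes the facts of the exhibited cases, up to equivalence, only in Example 2, and that only Example 3 has an intransitive $\textsf{may-ref}$. The witnesses $W(f)$ in Examples 1–3 satisfy (R4). Hence Example $i$ still refutes (P2) when all repairs other than (R$i$) are adopted. ∎

### A.2 Proof of Lemma 1

If $m'$ is a child of $m$ or is cited by $m$, then $K\wedge\mathsf{pres}(m)\models\mathsf{pres}(m')$, by (R1) or (D2) respectively. So $\Gamma$ entails the prerequisite of every leaf below $n$, which gives (S1). By (R1) and (R2), $\mathsf{facts}(n)$ is the conjunction of the facts of the Assess and Axiom leaves below $n$. The fact of an Axiom leaf is its prerequisite and so follows from $\Gamma$, which gives (2).

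Now (S2) follows from (2) and (1), and (S3) follows from (2) and the hypothesis. ∎

### A.3 Proof of Theorem 2

**(P1).** For either choice of $\Delta$, consistency of $C$ shows that $\Gamma\models\mathsf{pres}_C$ and that $\Gamma\wedge\mathsf{facts}_C$ is satisfiable. By (R1), both properties pass to the node $f$. Apply Lemma 1.

**(P2), "if".** Replace the root formula $\top$ of the admissible case $T(A)$ by $f$. Condition (C3) holds by (S2) and (R4). Prerequisites, facts and references are unchanged, so the case remains admissible.

**(P2), "only if".** Let $C$ be an admissible case with root $f$. Append it to $\mathsf{DB}$ and apply Lemma 1 to its root. The resulting set $A$ supports $f$, and it lies in $\mathsf{DB}$ because $C$ has no Assess leaf.

The nodes cited by $C$ are citable, and citability passes downward. It passes to children because, by (R1), the conditions for being warranted pass from conjunctions to their conjuncts. It passes from a Ref leaf to the cited node by (D4) and (R3), since a citable leaf is not in $U$. Thus every member of $A$ is citable. Hence $A$ is warranted and the references of $T(A)$ are correct.

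Finally, (R4), (C1), (S1) and (2) give

$$\mathsf{pres}_{T(A)}\equiv\Gamma\equiv\mathsf{pres}_C,\qquad \mathsf{facts}_{T(A)}\equiv\Gamma\wedge\mathsf{fact}(A)\equiv\mathsf{facts}_C.$$

So $T(A)$ inherits (C1), (C2) and the absence of conflicts from $C$. Condition (C3) is trivial for the root $\top$. Thus $T(A)$ is admissible.

**(P3).** A set that is consistent with $\mathsf{DB}$ consists of citable leaves and is therefore warranted. Apply (P2) to $f$ and to $\neg f$. ∎

### A.4 Proof of Theorem 3

Say that a model $M$ of $K$ *violates* a node $n$ if it satisfies $\mathsf{pres}(n)$ and falsifies $n$. In a consistent database, violations pass downward as follows.

- An Axiom leaf is never violated.
- At a violated AND node, all children have true prerequisites, and by (C3) some child is false. That child is violated.
- At a violated OR node, some child has true prerequisites, and by (C3) all children are false. That child is violated.
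- At a violated Ref leaf, the cited node is violated, by (D2).

So from every violated node, a path of violated nodes leads to an Assess leaf.

**Part 1.** If $f$ is a warranted node of $C$, then $K\wedge\Delta_C\models\mathsf{pres}(f)$, because replacing prerequisites by $\bot$ only strengthens $\mathsf{pres}(f)$. A model of $K\wedge\Delta_C\wedge\neg f$ thus violates $f$. It then violates an Assess leaf and falsifies $\Theta_0$. For a permitted $f$, apply this after appending an admissible case with root $f$, which does not change $\Theta_0$.

**Part 2, "only if".** Let $C$ be an admissible case with root $f$. A model of $\Gamma\wedge\neg f$ violates this root. Since $C$ has no Assess leaf, the path of violated nodes leaves $C$ and reaches a citable node. The model therefore falsifies $\Theta$, which proves (a). Condition (b) follows from (C2) and (1).

For (c), let $E$ be binding and $\Gamma\wedge\mathsf{pres}_E$ satisfiable. By (C1), $K\wedge\mathsf{pres}_C\wedge\mathsf{pres}_E$ is satisfiable. As there is no conflict, so is $K\wedge\mathsf{facts}_C\wedge\mathsf{facts}_E$. By (1), so is $K\wedge f\wedge\mathsf{facts}_E$.

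**Part 2, "if".** For each citable $m$, let $I_m$ be an OR node carrying $\mathsf{pres}(m)\Rightarrow m$. Its children are the Axiom leaf $\neg\mathsf{pres}(m)$ and the Ref leaf $\mathsf{pres}(m)\to m$ citing $m$. Then $\mathsf{pres}(I_m)\equiv\top$ and $\mathsf{facts}(I_m)\equiv(\mathsf{pres}(m)\Rightarrow m)$.

Let $C$ be the hypothetical case with an OR root $f$ and the following children. Prerequisites and facts are given up to equivalence.

| Child | Prerequisites | Facts |
|---|---|---|
| An AND node $f$ over the Axiom leaf $\Gamma$ and all $I_m$ | $\Gamma$ | $\Gamma\wedge\Theta$ |
| The Axiom leaf $\Gamma\wedge f$ | $\Gamma\wedge f$ | $\Gamma\wedge f$ |
| For each binding $E$, an AND node $f$ over the Axiom leaf $f$ and a Ref leaf $\bot\to\mathsf{df}_E$ citing the root of $E$ | $\bot$ | $f\wedge\mathsf{df}_E$ |

All references are correct. Condition (C3) holds in the first row by (a) and is immediate elsewhere. We have $\mathsf{pres}_C\equiv\Gamma$, which gives (C1). The second row and (b) give (C2).

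Let $E$ be binding and $K\wedge\mathsf{pres}_C\wedge\mathsf{pres}_E$ satisfiable. By (c), $K\wedge f\wedge\mathsf{facts}_E$ has a model. This model satisfies $\mathsf{df}_E$ by (1), and hence $\mathsf{facts}_C$ by the third row. So there is no conflict, and $C$ is admissible.

**Part 3** is Part 2 applied to $f$ and to $\neg f$. ∎

### A.5 Proof of Corollary 1

Condition (C3) already holds throughout $\mathsf{DB}$. Two satisfiability tests per node, for (C1) and (C2), therefore decide which nodes are warranted with respect to $U$. This identifies the citable nodes and the binding cases. Conditions (a) and (b) take one test each, and (c) takes two per binding case. Each $\mathsf{pres}(m)$ has linear size, so every tested formula has at most quadratic size and can be written down in polynomial time. For deducibility, repeat the tests with $\neg f$. ∎

### A.6 Proof of Theorem 4

We use two classical facts. The valid first-order sentences are recursively enumerable [6], and first-order validity is undecidable [2].

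Let $\mathsf{DB}$ be empty and $K=\Delta=\top$. An admissible case $C$ then has only Axiom leaves, so $\top\models\mathsf{pres}_C=\mathsf{facts}_C\models\mathsf{df}_C$. Conversely, if $f$ is valid, an AND root $f$ over the Axiom leaf $\Gamma$ is admissible. Thus, with or without the repairs, $f$ is permitted exactly when it is valid.

Suppose that an algorithm produced sentences $\varphi_f$ that are satisfiable exactly when $f$ is permitted. Then $f$ would be invalid exactly when $\neg\varphi_f$ is valid. Both the valid and the invalid sentences would be recursively enumerable, and validity would be decidable, a contradiction. ∎
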